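# Exact Sampling from Combinations of Language Models with Different Tokenizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models that share a token space can be intersected or averaged, and the result sampled exactly. Models with different tokenizers must be combined on texts, and the probability of a text is a sum over exponentially many tokenizations. We give exact samplers for such combinations and prove lower bounds on their cost in forward passes. Our first sampler handles monotone Lipschitz combinations, including the minimum and maximum, and is exact for all models. If each token departs from the canonical tokenization with probability at most $\eta$, and the target has total weight at least $1/2$, the worst-case cost grows exponentially in the text length for every generalized mean except the mixture. For large character alphabets we identify the rate. Approximate sampling pays the Shannon entropy of $\eta$. Exact sampling pays a larger Rényi entropy, of order $1/2$ for the minimum and $1/3$ for the equally weighted geometric mean of two models. If instead two models *forget* how their earlier text was tokenized, up to a known bounded factor, we sample every mean of finite order exactly, with quadratically many passes per attempt. For the minimum and maximum, approximate sampling then becomes polynomial while exact sampling stays exponential.

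## 1 Introduction

An ensemble of language models (LMs) gives each output $x$ a weight $\varphi(x)=f(P_1(x),\dots,P_K(x))$ and samples from $\varphi/Z$, where $Z$ is the total weight. Chan et al. (2026) find that operations rewarding agreement, such as the minimum and the geometric mean, outperform averaging. Modular Adaptive Rejection Sampling (MARS; Anonymous, 2027) samples these targets exactly when the models share a token space.

Models from different families rarely do. Their common output is a text, which each model can spell in many ways. LMs do generate non-canonical spellings, and summing over them is #P-hard (Geh et al., 2024). A sampler must therefore handle a target whose weights it cannot afford to evaluate.

**Exact methods.** Exact conversions from tokens to bytes (Phan et al., 2025; Hayase et al., 2025) keep only canonical tokenizations. This changes the target whenever a model puts mass elsewhere. Summing over every tokenization preserves the target, but can be exponentially expensive however rare the non-canonical ones are.

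**Approximate methods.** Chan et al. (2026) run sequential Monte Carlo (SMC) over bytes, with probabilities from a beam approximation (Vieira et al., 2025). Unbiased estimates are also available (Snæbjarnarson et al., 2026), but their minimum or square root is biased.

**Our approach.** We avoid evaluating $\varphi$. One method splits $\varphi(x)$ into nonnegative layers and pays for a deep layer only about as often as that layer could matter. The other generates a text with one model and then draws, from the exact posterior, which model wrote it.

We make three contributions.

1. **Layered rejection sampling**, an exact sampler across tokenizers (Section 3). For Lipschitz operations, exactness needs no assumption on the models. For the rest of the MARS algebra, it needs a known bound on the rate of non-canonical tokens.
2. **Lower bounds** whose exponents match ours for large alphabets, for every generalized mean other than the mixture (Section 4). They show that exactness costs exponentially more than approximation.
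3. **A dichotomy for pairs of models that forget their tokenization** (Section 5). With $Z\ge1/2$, a generalized mean has an exact sampler of polynomial cost if and only if it is neither the minimum nor the maximum.

## 2 Sampling from Combinations of Tokenized Language Models

Texts are strings of at most $L$ characters from an alphabet $\Sigma$. A tokenizer has a finite vocabulary, and each token spells a nonempty string. A model $p$ is an autoregressive distribution on token sequences that end with a marker \$ and spell at most $L$ characters. Its text distribution is
$$P(x)=\sum_{t\text{ spells }x}p(t\$).$$

A *forward pass* returns $p(\cdot\mid t)$ for one model at any token prefix $t$. The *cost* of a sampler is its expected number of passes. Arithmetic and randomness are exact and free. We assume $Z>0$. A sampler is *$\epsilon$-accurate* if its output is within total variation distance $\epsilon$ of $\varphi/Z$, and *exact* if $\epsilon=0$. Hidden constants may depend on $f$, and hence on $K$.

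**Operations.** An operation is a nondecreasing function $f:[0,1]^K\to[0,1]$ with $f(0)=0$. It has *exponent* $\alpha\in(0,1]$ if, for some $C\ge1$,
$$f(y')-f(y)\le C\,\|y'-y\|_1^{\alpha}\,\|y'\|_1^{1-\alpha}\qquad\text{whenever }y\le y'.\tag{1}$$
Our main examples are the generalized means $M_\tau(y)=(\sum_k\omega_ky_k^\tau)^{1/\tau}$, with positive weights summing to one. The orders $\tau=-\infty,0,\infty$ give the minimum, geometric mean and maximum. By Lemma A.1, $M_\tau$ has exponent
$$\alpha=1\ \ (\tau<0\text{ or }\tau\ge1),\qquad \alpha=\min_k\omega_k\ \ (\tau=0),\qquad \alpha=\tau\ \ (0<\tau<1).\tag{2}$$
That lemma also gives a positive exponent to every composition of the means, intersections and sharpenings that MARS supports. A constraint or verifier on texts just adds an acceptance test.

**Defects.** A tokenizer comes with a known rule that marks some next tokens at each prefix as *defects*. We require that a tokenization be determined by its text together with the character positions at which its defects start. A text then has at most
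$$N_j=\sum_{i\le j}\binom Li$$
tokenizations with at most $j$ defects.

Any encoder that maps each token's spelling to that token gives such a rule. Scan the tokens while keeping a current segment. A token is a defect if appending it makes the segment differ from the encoding of its own text, and in that case it opens a new segment. The defect positions cut the text into pieces whose encodings concatenate to the given tokenization.

A model is *$\eta$-canonical*, for $0<\eta\le1/2$, if defects have total probability at most $\eta$ at every prefix. Our bounds use the binary Rényi entropy
$$H_\beta(\eta)=\frac{\ln\left(\eta^\beta+(1-\eta)^\beta\right)}{1-\beta},$$
whose limit $H_1$ is the Shannon entropy.

**Table 1:** Worst-case cost for two models with $Z\ge1/2$. An entry $H$ means that $e^{LH(\eta)+o(L)}$ passes suffice, and that this exponent is necessary up to a factor tending to one as $|\Sigma|$ grows. The last column is the setting of Section 5.

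| Operation | $\eta$-canonical, small constant error | $\eta$-canonical, exact | Forgetful, exact |
|---|---|---|---|
| Mixture | $O(L)$ | $O(L)$ | $O(L)$ |
| Minimum, maximum | $H_1$ | $H_{1/2}$ | $e^{\Omega(L)}$ |
| Finite $\tau<0$ or $\tau>1$ | $H_1$ | $H_{1/2}$ | $O(\kappa\ell^rL^2)$ |
| $\sqrt{P_1P_2}$ | $H_1$ | $H_{1/3}$ | $O(\kappa\ell^rL^2)$ |
| $0<\tau<1$ | $H_1$ | $H_{\tau/(1+\tau)}$ | $O(\kappa\ell^rL^2)$ |

## 3 Layered Rejection Sampling

Let $P_k^j(x)$ be the probability that model $k$ spells $x$ with at most $j$ defects. Write $P^j$ for the vector of these probabilities, with $P^{-1}=0$, and define
$$g_j=f(P^j)-f(P^{j-1}),\qquad S_j=\sum_kP_k^j,\qquad \delta_j=S_j-S_{j-1}.$$
The *layers* $g_0,\dots,g_L$ are nonnegative and sum to $\varphi$. All three quantities can be computed at a given text with $K(L+1)N_j$ passes.

When $\alpha=1$, Equation (1) gives $g_j\le C\delta_j$. Sampling from the models themselves therefore proposes every layer often enough.

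**Algorithm 1** Layered rejection sampling for $\alpha=1$.

1. Choose $k$ uniformly and draw a token sequence from $p_k$.
2. Let $x$ be its text and $j$ its number of defects.
3. Under every model, score the tokenizations of $x$ with at most $j$ defects.
4. Return $x$ with probability $g_j(x)/(C\delta_j(x))$. Otherwise start again.

A proposal without defects is scored under at most one tokenization per model. The mass that this overlooks is supplied by the rounds in which a model produces a defect.

**Example 3.1.** Model 1 emits `[ab]`, `[a][b]` and `[c]` with probabilities $0.4$, $0.2$ and $0.4$, and the second spelling has one defect. Model 2 works on characters and gives `ab` and `c` probability $0.5$ each. Under the minimum, the weights are $0.5$ and $0.4$. Keeping only canonical spellings would make them equal.

For `ab` we have $(g_0,\delta_0)=(0.4,0.9)$ and $(g_1,\delta_1)=(0.1,0.2)$. A round returns `ab` with probability $\frac{0.9}2\cdot\frac{0.4}{0.9}+\frac{0.2}2\cdot\frac{0.1}{0.2}=0.25$ and `c` with probability $0.2$, which is the correct ratio.

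When $\alpha<1$, spellings of total probability $s$ can contribute about $s^\alpha$ to the target. They must be proposed more often than the models produce them. We do this with an envelope, in the sense of MARS, that steers generation toward a prescribed number of defects (Lemma A.2).

**Theorem 3.2.** *Let $f$ have exponent $\alpha$, and put $\beta=\alpha/(1+\alpha)$.*

*(a) If $\alpha=1$, Algorithm 1 is exact for all models. Its cost is $O\left(L\sum_k\mathbb E[N_{J_k}]/Z\right)$, where $J_k$ counts the defects in a draw from $p_k$.*

*(b) For $\eta$-canonical models with $\eta$ known, there is an exact sampler of cost $O\left(L^2e^{LH_\beta(\eta)}/Z\right)$. If $\alpha=1$, Algorithm 1 meets this bound without knowing $\eta$.*

*(c) Fix $\eta$ and $\epsilon\in(0,1/2]$. For $\eta$-canonical models with $Z\ge1/2$, there is an $\epsilon$-accurate sampler of cost $e^{LH_1(\eta)+O(\sqrt L)}$.*

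## 4 The Price of Exactness

In a shared token space, rejection sampling draws from any generalized mean with $O(L/Z)$ passes. On texts, a large $Z$ no longer makes sampling cheap.

Let $|\Sigma|\ge2$ and $L\ge3$. Put $\sigma=\log_2|\Sigma|$ and $n=\lfloor(L-1)\sigma/(1+\sigma)\rfloor$. For bytes, $n$ is about $8L/9$.

**Theorem 4.1.** *Let $K=2$ and $f=M_\tau$ with $\tau\ne1$. Take $\alpha$ from Equation (2) and $\beta=\alpha/(1+\alpha)$. There are two tokenizers over $\Sigma$, and constants $c,\epsilon_0>0$ depending only on $f$, such that the following hold for the class of $\eta$-canonical pairs with $Z\ge1/2$.*

*(a) Every sampler that is exact on the class costs at least $c\,e^{nH_\beta(\eta)}/L^2$ on some pair in it.*

*(b) For fixed $\eta$, every sampler that is $\epsilon_0$-accurate on the class costs at least $e^{nH_1(\eta)-O(\sqrt n)}$ on some pair in it.*

For $\eta<1/2$ we have $H_\beta(\eta)>H_1(\eta)$, so on large alphabets exactness costs an exponential factor. At $\eta=10^{-3}$, the rates $H_1$, $H_{1/2}$ and $H_{1/3}$ are about $0.008$, $0.061$ and $0.143$.

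The two bounds for exact sampling are uniform in $\eta$, and $H_\beta(\eta)=\Theta(\eta^\beta)$. The worst-case cost of exact sampling with $Z\ge1/2$ is therefore polynomial precisely when $\eta=O\big((\log L/L)^{1/\beta}\big)$.

In the proof, the first model's early tokenization choices determine its later text through a random map. A sampler that has found $h$ spellings of a text favors texts with $a$ spellings in proportion to $\binom ah$. A nonlinear mean is not a nonnegative combination of these functions of $a$. Removing the discrepancy requires inspecting a constant fraction of the map.

## 5 Models That Forget Their Tokenization

The hard models of Section 4 remember every tokenization choice. We now bound that memory, while leaving the dependence on the earlier *text* unrestricted. Write $P(v\mid t)$ for the probability that the output following the token prefix $t$ spells exactly $v$.

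**Definition 5.1.** A model is *$(r,\kappa)$-forgetful* if $P(v\mid t)\le\kappa P(v\mid t')$ for every text $v$, whenever $t$ and $t'$ have positive probability, spell the same text, and end in the same $r$ tokens. Short prefixes are padded on the left.

Token-level $(r+1)$-gram models qualify with $\kappa=1$. No bound on defects is assumed. Let $\ell$ bound both the length of a token and the number of tokens in a vocabulary that spell suffixes of any one text.

**Theorem 5.2.** *Let $f=M_\tau$, and let the two models be $(r,\kappa)$-forgetful with $r$ and $\kappa\ge1$ known.*

*(a) For every finite $\tau$, there is an exact sampler of cost $O(\kappa\ell^rL^2/Z)$.*

*(b) For $\tau=\pm\infty$, $Z\ge1/2$ and $\epsilon\in(0,1/2]$, there is an $\epsilon$-accurate sampler of cost $O(\kappa\ell^rL^2/\epsilon^2)$.*

*(c) For $\tau=\pm\infty$, exact sampling has worst-case cost $\Omega\big(e^{(L-1)H_2(\eta)/2}\big)$, even on $\eta$-canonical pairs with $r=0$, $\kappa=3$, $\ell=2$ and $Z\ge1/2$.*

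The main tool is an *attribution*. Given a text $x$ and weights $w_1,w_2$, it returns $k$ with probability proportional to $w_kP_k(x)$. Lemma A.5 draws attributions exactly, without computing either probability.

If we generate $x$ from model 2 and keep it when it is attributed to model 1, we sample a weighted harmonic mean. The geometric mean is a mixture of harmonic means, so it needs only one attribution per attempt, with random weights. The other finite orders need constantly many in expectation. The minimum and maximum have a kink where the models agree, and this causes the lower bound.

## 6 Additional Related Work

Charging an output to one of its witnesses goes back to Karp, Luby and Madras (1989), and randomized telescoping sums are used for unbiased estimation by Rhee and Glynn (2015). Arıkan (1996) showed that Rényi entropies govern the moments of guessing, which explains their appearance in our upper bounds. Exact sampling from powers of a single distribution, given only samples, is studied in arXiv:2612.47133.

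Rohatgi et al. (2025) and Golowich et al. (2026) sample approximately from trees, given a value function accurate to a bounded factor. Our attribution procedure is exact and is given no value function. It uses stratified resampling as in Chen (1992), rare recursive corrections in the spirit of Anand and Jerrum (2022) and Liu et al. (2026), and the random walk of Huber (2016). Nacu and Peres (2005) related the smoothness of a function to the speed of simulating it exactly, and Theorem 5.2(c) uses the same phenomenon.

## Reproducibility Statement

The results are theoretical and have not been machine-checked. We have not measured $\eta$ or $\kappa$ on trained models. The lower bounds concern next-token access, and Theorem 5.2 is proved for two models only.

# Appendix

## A Proofs

All norms are $\ell_1$ norms. When a sampler repeats independent rounds, Wald's identity bounds its cost by the expected number of rounds times the expected cost of a round.

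### A.1 Layered rejection sampling

**Lemma A.1.** *The means have the exponents in Equation (2). A product $\prod_ky_k^{\omega_k}$ with $\omega_k>0$ and $\sum_k\omega_k\ge1$ has exponent $\min(1,\min_k\omega_k)$. Applying an operation of exponent $\alpha'$ to operations of exponent $\alpha$ gives exponent $\alpha\alpha'$.*

*Proof.* Put $\delta=y'-y$. For $\tau\ge1$, $M_\tau$ is a norm bounded by $\|\cdot\|$, so it is 1-Lipschitz. The minimum is 1-Lipschitz too. For finite $\tau<0$ we have $M_\tau\le\omega_k^{1/\tau}y_k$, and hence
$$\partial_kM_\tau=\omega_k(M_\tau/y_k)^{1-\tau}\le\omega_k^{1/\tau}.$$

For $0<\tau<1$, scale so that $\|y'\|=1$. The sum $\sum_k\omega_ky_k^\tau$ stays in $[0,1]$ and increases by at most $\|\delta\|^\tau$. So $M_\tau$ increases by at most $\|\delta\|^\tau/\tau$.

For products, including the geometric mean, scale in the same way and change one factor at a time. The increase is at most $\sum_k\max(1,\omega_k)\delta_k^{\min(1,\omega_k)}$. Undoing the scaling multiplies this by $\|y'\|^{s}\le K^{s-1}\|y'\|$, where $s=\sum_k\omega_k$.

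For composition, Equation (1) at $y=0$ bounds each inner operation by $C\|y'\|$. The outer increment is thus $O\big((\|\delta\|^\alpha\|y'\|^{1-\alpha})^{\alpha'}\|y'\|^{1-\alpha'}\big)$. Exponents can always be lowered, so the inner operations may be given a common one. ∎

Let $B(m,i)=\Pr[\mathrm{Bin}(m,\eta)\ge i]$ and $s_j=B(L,j)$.

**Lemma A.2.** *For an $\eta$-canonical model and $0\le j\le L$, a procedure using $L+1$ passes returns each complete sequence $w$ with exactly $j$ defects with probability $p(w)/s_j$, and otherwise aborts. The probability under $p$ of at least $j$ defects is at most $s_j$.*

*Proof.* For a prefix $t$ with $L-m$ tokens and $j-i$ defects, set $E(t)=p(t)B(m,i)$ and $E(t\$)=p(t\$)\mathbb 1[i\le0]$. If $m\ge1$, then
$$B(m-1,i-1)\ge B(m-1,i)\ge\mathbb 1[i\le0].$$
Defects have probability at most $\eta$, so the sum over all next tokens, including \$, satisfies
$$\sum_aE(ta)\le p(t)\big(\eta B(m-1,i-1)+(1-\eta)B(m-1,i)\big)=E(t).$$
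If $m=0$, only \$ can follow, and $E(t\$)=E(t)$.

Starting at the empty prefix, where $E=s_j$, move from $t$ to $ta$ with probability $E(ta)/E(t)$ and abort with the remaining probability. The ratios telescope, so each $w$ with at least $j$ defects is reached with probability $p(w)/s_j$. This proves the second claim. Aborting on more than $j$ defects gives the first. ∎

**Proof of Theorem 3.2.** (a) A round proposes $(x,j)$ with probability $\delta_j(x)/K$. Since $0\le g_j\le C\delta_j$, it returns $x$ with probability $\sum_jg_j(x)/(CK)=\varphi(x)/(CK)$. The sampler is therefore exact and takes $CK/Z$ rounds in expectation. A round with $j$ defects uses at most $(K+1)(L+1)N_j$ passes.

(b) Put $A=\sum_js_j^\alpha$. In each round, choose $j$ with probability $s_j^\alpha/A$, choose $k$ uniformly, and flip a fair coin. On heads, apply Lemma A.2 to $p_k$. On tails, draw from $p_k$ and abort if there are more than $j$ defects. The pair $(x,j)$ is proposed with probability $Q_j(x)/(2KA)$, where
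$$Q_j=s_j^\alpha(\delta_j/s_j+S_j)\ \ge\ \delta_j^\alpha S_j^{1-\alpha}\ \ge\ g_j/C.$$
Accept with probability $g_j(x)/(CQ_j(x))$. A round returns $x$ with probability $\varphi(x)/(2CKA)$. The sampler is exact, and its cost is
$$O\Big(\frac LZ\sum_js_j^\alpha N_j\Big).\tag{3}$$
This also bounds Algorithm 1, because $\Pr[J_k=j]\le s_j$.

For any $\lambda\ge1$,
$$s_j\le\lambda^{-j}(1-\eta+\eta\lambda)^L,\qquad N_j\le\lambda^{\alpha j}(1+\lambda^{-\alpha})^L.$$
Take $\rho=\eta/(1-\eta)$ and $\lambda=\rho^{-1/(1+\alpha)}$. Since $1+\alpha=1/(1-\beta)$,
$$s_j^\alpha N_j\le\big[(1-\eta)^\alpha(1+\rho^\beta)^{1+\alpha}\big]^L=e^{LH_\beta(\eta)}.$$
Summing over $j$ proves (b).

(c) Run the sampler of (b) on the layers $j\le j_0$ only. By Equation (1), Hölder's inequality and Lemma A.2, the omitted weight is at most $CKs_{j_0+1}^\alpha$. By Hoeffding's inequality, some $j_0=\eta L+O(\sqrt L)$ makes this at most $\epsilon/2\le\epsilon Z$. The sampler is then $\epsilon$-accurate and retains weight at least $1/4$. Finally,
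$$N_{j_0}\le\rho^{-j_0}(1+\rho)^L=e^{LH_1(\eta)+O(\sqrt L)},$$
and Equation (3), restricted to these layers, gives the cost. ∎

### A.2 The lower bounds of Section 4

**A test function.** For $d\ge2$ and $a\in\{0,\dots,d\}$, put
$$\Phi(a)=-(-1)^{d-a}\binom da,\qquad D(b)=\sum_{a=0}^d\Phi(a)M_\tau(a,b).$$
Pairing a sequence with $\Phi$ gives minus its $d$-th forward difference at zero. In particular, the falling factorials $(a)_h$ satisfy
$$\sum_a\Phi(a)(a)_h=-d!\,\mathbb 1[h=d]\le0\qquad(0\le h\le d).\tag{4}$$

We can choose $d$ so that $D(1)>0$. The sequence $u_a=M_\tau(a,1)$ is not affine, since $\tau\neq1$, and it satisfies $0\le u_a\le a+1$. In Newton's expansion $u_a=\sum_h(\Delta^hu)_0\binom ah$, some coefficient with $h\ge2$ is therefore nonzero. If none of these were negative, $u_a$ would grow at least quadratically. Take $d$ to be the index of a negative one.

For $0\le\tau<1$ we take $d=2$, and we have the stronger bound
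$$D(b)\ge c\,b^{1-\alpha}\qquad(b\ge1).\tag{5}$$
Indeed, $D(b)>0$ by strict concavity of $M_\tau(\cdot,b)$. For $\tau=0$, order the models so that $\omega_1=\alpha$. Then $D(b)=(2-2^\alpha)b^{1-\alpha}$. For $0<\tau<1$, Taylor expansion as $b\to\infty$ gives
$$M_\tau(a,b)=\omega_2^{1/\tau}b+c'a^\tau b^{1-\tau}+O(b^{1-2\tau})$$
with $c'>0$. So $D(b)/b^{1-\tau}$ is continuous, positive, and tends to $c'(2-2^\tau)>0$.

**The models.** Both vocabularies have one token per character. The first has an additional token $0'$, which spells the character $0$ and is the only defect.

Model 1 begins with $n$ independent tokens, each equal to $0'$ with probability $\eta$ and to $0$ otherwise. Call this sequence its *pattern*. A pattern with $j$ defects has probability $\pi_j=\eta^j(1-\eta)^{n-j}$. Put
$$m_j=\Big\lfloor\binom nj\Big/\big(d(d+1)\big)\Big\rfloor,$$
and let $\mathcal J$ be a nonempty set of indices with $m_j\ge1$.

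For each $j\in\mathcal J$, fix a set $T_j$ of $m_jd(d+1)/2$ patterns with $j$ defects. Also fix a set $Y_j$ of $(d+1)m_j$ *codes*, which are strings of length $\lceil n/\sigma\rceil\le L-n$. There are at least $2^n$ such strings and $|Y_j|\le|T_j|$, so we can take the sets $Y_j$ disjoint.

Independently for each $j$, draw two objects:

- a uniformly random assignment of *types* $a(z)\in\{0,\dots,d\}$ to the codes in $Y_j$, using each type exactly $m_j$ times;
- a uniformly random map $F:T_j\to Y_j$ under which every $z$ has exactly $a(z)$ preimages.

After a pattern $s\in\bigcup_jT_j$, model 1 emits $F(s)$ without defects and stops. After any other pattern, and at any prefix of probability zero, it stops.

Model 2 does not depend on these draws. For a parameter $b$, it gives $0^nz$ probability $b\pi_j$ when $z\in Y_j$, and puts its remaining mass on $0^n$. We will choose $b$ so that this remainder is at least $1/2$, as it is for $b=1$. Also $P_1(0^n)\ge1/2$, so $1/2\le Z\le2$.

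Give the text $0^nz$ the *score* $\Phi(a(z))$ when $z$ is a code, and give every other text score zero. Since $P_1(0^nz)=a(z)\pi_j$, the mean score under the target is
$$\frac{D(b)}Z\sum_{j\in\mathcal J}m_j\pi_j.\tag{6}$$

**Lemma A.3.** *If a sampler makes $q$ passes on this random instance, the expected score of its output is at most $2^d\,\mathbb E[q]/\min_{j\in\mathcal J}m_j$.*

*Proof.* Each pass depends on at most one value of $F$, which we reveal in full. Condition on the sampler's randomness and on the revealed values. This fixes $q$ and the output. Suppose the output is $0^nz$ with $z\in Y_j$, and that $h$ preimages of $z$ were revealed. Condition also on the types of the other revealed codes. Let $e_a\le q$ count those in $Y_j$ of type $a$.

Given all types, the probability of the revealed values is $\prod_{z'}(a(z'))_{h(z')}$ divided by a number independent of the types. Here $h(z')$ counts the revealed preimages of $z'$. The conditional law of $a(z)$ is therefore proportional to
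$$(a)_h\,(1-e_a/m_j).$$

Let $\nu$ be the law proportional to $(a)_h$. Its mean score is nonpositive by Equation (4). If $q<m_j$, the conditional law dominates $(1-q/m_j)\nu$. Since $|\Phi|\le2^d$, its mean score is at most $2^dq/m_j$. The same bound is trivial when $q\ge m_j$. Averaging finishes the proof. ∎

**Proof of Theorem 4.1.** When $D(b)>0$, Equation (6) and Lemma A.3 show that an $\epsilon$-accurate sampler satisfies
$$\mathbb E[q]\ge2^{-d}\Big(\min_{j\in\mathcal J}m_j\Big)\Big(\frac{D(b)}2\sum_{j\in\mathcal J}m_j\pi_j-2^{d+1}\epsilon\Big).\tag{7}$$
Some fixed instance has cost at least this average.

(a) Choose $j$ maximizing $\binom nj\pi_j^\beta$. By the binomial theorem and $1+\alpha\le2$,
$$\binom nj^{1+\alpha}\pi_j^\alpha=\left(\binom nj\pi_j^\beta\right)^{1+\alpha}\ge\frac{e^{nH_\beta(\eta)}}{(n+1)^2}.$$
If $m_j=0$, the left side is bounded by a constant. The claim then holds because an exact sampler needs a pass to distinguish targets with disjoint supports.

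Otherwise take $\mathcal J=\{j\}$. If $\alpha=1$, take $b=1$. If $\alpha<1$, take $b=1/(6m_j\pi_j)\ge1$, which leaves model 2 mass exactly $1/2$ on $0^n$, and apply Equation (5). In both cases, Equation (7) with $\epsilon=0$ gives
$$\mathbb E[q]=\Omega\big(m_j(m_j\pi_j)^\alpha\big).$$
Since $m_j=\Omega\big(\binom nj\big)$ and $n+1\le L$, the claim follows.

(b) Take $b=1$ and $\mathcal J=\{j:|j-\eta n|\le\sqrt n\}$, with $n$ large. From $\binom nj\ge e^{nH_1(j/n)}/(n+1)$ we get $\min_jm_j\ge e^{nH_1(\eta)-O(\sqrt n)}$. Chebyshev's inequality gives $\sum_{j\in\mathcal J}\binom nj\pi_j\ge3/4$, so
$$\sum_{j\in\mathcal J}m_j\pi_j\ge\frac3{8d(d+1)}.$$
For a small enough $\epsilon_0$, the last factor in Equation (7) is at least a positive constant. ∎

### A.3 Exact attribution

A coin has *odds* $v$ if it lands heads with probability $v/(1+v)$. The next lemma adapts Huber (2016).

**Lemma A.4.** *Let $\xi\in(0,1/4]$ be unknown. Given coins of odds $c\xi$ for any chosen $c>0$, one can flip a coin of probability $\xi$ with at most 15 flips in expectation.*

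*Proof.* Put $b_k=2^{1-2^{-k}}\xi\le1/2$ and $n_k=2^{k+2}$. Start a walk at height 1 in stage 0. In stage $k$, flip a coin of odds $b_k$, stepping down on heads and up on tails. At height 0, output heads. At height $n_k$, output tails with probability $3/4$, and otherwise enter stage $k+1$.

The quantity $b_k^{\text{height}}$, set to zero when the output is tails, is a bounded martingale. For steps this is a direct calculation. For changes of stage it follows from $(b_{k+1}/b_k)^{n_k}=4$.

The walk has upward drift at least $1/3$, and it reaches stage $k$ with probability at most $4^{-k}$. Its expected number of steps is thus at most
$$3(n_0-1)+\sum_{k\ge1}4^{-k}\cdot3(n_k-n_{k-1})=15.$$
By optional stopping, the probability of heads is $b_0=\xi$. ∎

**Lemma A.5.** *For two $(r,\kappa)$-forgetful models and nonnegative weights with $w_1P_1(x)+w_2P_2(x)>0$, an exact attribution costs $O(\kappa\ell^rL^2)$.*

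*Proof.* **Nodes.** A node is a pair $u=(k,t)$ where $t$ spells a prefix of $x$ and $p(u):=p_k(t)>0$. Its *value* $V(u)$ is the probability that model $k$ starts with $t$ and spells exactly $x$.

Level $i$ consists of the nodes that spell at least $i$ characters and have no proper prefix doing so. For $i<|x|$, a node that spells exactly $i$ characters has as children its one-token extensions that are nodes. Any other node of level $i$ is its own only child. Each value is the sum of the children's values. At the leaves, which form level $|x|$, one pass reveals the value.

A *population* $\mu$ is a nonnegative weighting of one level with $V(\mu):=\sum_u\mu(u)V(u)>0$. We construct a procedure $\mathrm{Draw}(\mu)$ that returns each leaf $w$ below $u$ with probability $\mu(u)V(w)/V(\mu)$. Running it on the two roots, with weights $w_1$ and $w_2$, gives the attribution. At the last level, Draw samples directly. We define it at earlier levels by backward induction.

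**Sketches.** Group the nodes of a population $\nu$ by model, number of characters spelled, and last $r$ tokens. In each group with total $W=\sum_u\nu(u)p(u)>0$, choose one node $u$ with probability $\nu(u)p(u)/W$ and give it weight $W/p(u)$. Call the result a *sketch*.

A sketch has expectation $\nu$. Its value is a sum of terms $W\,V(u)/p(u)$, one per group. By forgetfulness, any two possible sketches have values within a factor $\kappa$. In particular, all have positive value.

**The procedure.** Put $m=\lceil64\kappa L\rceil+1$ and $\zeta=\kappa/(m-1)$. Let $\nu$ give each child its parent's weight under $\mu$. Repeat the following round until it returns.

1. Draw independent sketches $\nu_1,\dots,\nu_m$ of $\nu$.
2. Call $\mathrm{Draw}(\sum_j\nu_j)$. Let $w$ be the leaf returned and $v$ its ancestor in the level of $\nu$.
3. Choose $J$ with probability proportional to $\nu_J(v)$.
4. Writing $A_j=\sum_{i\ne j}V(\nu_i)$ and $y=V(\nu_J)/A_J\le\zeta$, return $w$ with probability $(1+y)/(1+4\zeta)$.

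The number $y$ is unknown. To perform step 4, return at once with probability $1/(1+4\zeta)$. Otherwise flip a coin of probability $y/(4\zeta)\le1/4$, using Lemma A.4.

That lemma needs coins of odds $cy$. To get one, make a fresh call to $\mathrm{Draw}(c\nu_J+\sum_{i\ne J}\nu_i)$ and assign its result to one of the $m$ summands as in step 3. Report heads if it is assigned to $c\nu_J$.

**Correctness.** Given the sketches, steps 2 and 3 produce $(w,j)$ with probability $\nu_j(v)V(w)/T$, where $T=\sum_iV(\nu_i)$. Since $1+y=T/A_J$, a round returns $w$ with probability
$$\frac{V(w)}{1+4\zeta}\sum_j\mathbb E\Big[\frac{\nu_j(v)}{A_j}\Big]=\nu(v)V(w)\cdot\frac{m\,\mathbb E[1/A_1]}{1+4\zeta}.$$
Here we used the independence of $\nu_j$ and $A_j$. The last factor does not depend on $w$, so Draw has the required law.

**Cost.** A call takes at most $1+4\zeta$ rounds in expectation. A round makes at most $1+60\zeta/(1+4\zeta)$ recursive calls in expectation. So every call, whatever its input, makes at most $1+64\zeta\le1+1/L$ direct recursive calls in expectation. Each level therefore receives at most $(1+1/L)^L<e$ calls in expectation.

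A call at level $i$ needs passes only at nodes spelling exactly $i$ characters. Each sketch has at most $2\ell^r$ of these. The total cost is at most $2em\ell^r(L+1)$. ∎

### A.4 Samplers for forgetful models

We use the following representation theorem (Löwner, 1934; see Kubo and Ando, 1980). Suppose $h:(0,\infty)\to(0,\infty)$ extends analytically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into itself. Then, for some finite measure $\mu$,
$$h(v)=\int_{[0,1]}\frac v{\lambda v+1-\lambda}\,d\mu(\lambda).\tag{8}$$

**Proof of Theorem 5.2(a).** *Case $0\le\tau\le1$.* The function $h(v)=M_\tau(v,1)$ satisfies the hypothesis. For $\tau=0$ it is $v^{\omega_1}$. For $\tau>0$, the argument of $\omega_1v^\tau+\omega_2$ lies in $(0,\tau\pi)$ when $v$ is in the upper half-plane. Since $h(1)=1$, the measure $\mu$ is a probability measure, and
$$M_\tau(a,b)=\int G_\lambda(a,b)\,d\mu(\lambda),\qquad G_\lambda(a,b)=\frac{ab}{\lambda a+(1-\lambda)b}.$$
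The identity extends by continuity to $ab=0$, with $G_0=a$ and $G_1=b$.

In each round, draw $\lambda\sim\mu$. If $\lambda\ge1/2$, draw $x\sim P_2$ and attribute it with weights $(\lambda,1-\lambda)$. If the answer is model 1, return $x$ with probability $1/(2\lambda)$. At $\lambda=1$, take the answer to be model 1 without running the attribution. For $\lambda<1/2$, exchange the two models and replace $\lambda$ by $1-\lambda$.

Given $\lambda$, the round returns $x$ with probability $G_\lambda(P_1(x),P_2(x))/2$. Overall it returns $x$ with probability $\varphi(x)/2$.

*Case $\tau<0$ or $\tau>1$.* Suppose $h$ in Equation (8) has $h(0^+)=0$ and $h(\infty)=1$. Then $\mu$ has no atoms at the endpoints, and $d\mu/\lambda$ is a probability measure. A coin of probability $h(v)$ is thus a single coin of odds $v\lambda/(1-\lambda)$, with $\lambda$ drawn from this measure. For $0<\theta\le1$ and $c>0$, this applies to both
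$$\frac{cv^\theta}{1+cv^\theta}\qquad\text{and}\qquad\Big(\frac v{1+v}\Big)^\theta.\tag{9}$$

Attributions supply coins of odds $cR$ for any $c$, where $R=P_1(x)/P_2(x)\in[0,\infty]$. The first function in (9) gives odds $cR^\theta$. Flipping $i$ coins of odds $v$ until they are unanimous gives odds $v^i$, with at most $i2^{i-1}$ expected flips. Exchanging heads and tails inverts the odds. So coins of odds $cR^{\pm\tau}$ take $O(1)$ expected attributions.

Let $\chi_k=\omega_kP_k^\tau/(\omega_1P_1^\tau+\omega_2P_2^\tau)$, interpreted by continuity when one probability vanishes. Its odds have the form just obtained. Put $\gamma=1-1/\tau>0$. The second function in (9), used $\lceil\gamma\rceil$ times with $\theta=\gamma/\lceil\gamma\rceil$, gives a coin of probability $\chi_k^\gamma$. Now use the identity
$$M_\tau(P_1,P_2)=\sum_k\omega_k^{1/\tau}P_k\,\chi_k^{\gamma}.$$
In each round, choose $k$ in proportion to $\omega_k^{1/\tau}$, draw $x\sim P_k$, and return it with probability $\chi_k^\gamma$.

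In both cases, a round returns $x$ with probability a fixed positive multiple of $\varphi(x)$ and uses $O(1)$ expected attributions. Lemma A.5 gives the cost. ∎

**Proof of Theorem 5.2(b).** Draw $x$ from $(P_1+P_2)/2$ and attribute it $M=\lceil4/\epsilon^2\rceil$ times with equal weights. Let $\hat\chi$ be the fraction of answers equal to 1, and accept with probability $f(\hat\chi,1-\hat\chi)$.

For the minimum and maximum this probability is 1-Lipschitz in $\hat\chi$. So the measure of accepted outputs is within $1/(2\sqrt M)\le\epsilon/4$ of $\varphi/2$ in $\ell_1$. Since $Z/2\ge1/4$, the acceptance probability is at least $1/8$, and the error after normalization is at most $\epsilon$. ∎

### A.5 The minimum and maximum stay hard

**Proof of Theorem 5.2(c).** Use the tokenizers of Section A.2, now with $n=L-1$. Attach a sign $\xi_s\in\{-1,1\}$ to each pattern $s$. After the pattern, model 1 emits the character $1$ with probability $1/2+\xi_s/4$, emits $0$ otherwise, and stops.

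Before the last character, both possible completions have conditional probability in $[1/4,3/4]$. The model is therefore $(0,3)$-forgetful. Model 2 works on characters and gives $0^n1$, $0^n0$ and $0^n$ probabilities $1/2$, $1/4$ and $1/4$.

Put $X=\sum_sp_1(s)\xi_s$ and $X_-=\max(-X,0)$.

- Under the minimum, $Z=(3-X_-)/4$, and the text $0^n0$ has target probability $g(X)=1/(3-X_-)$.
- Under the maximum, $Z=(5+X_-)/4$, and the text $0^n$ has target probability $g(X)=1/(5+X_-)$.

In either case $Z\ge1/2$ and $g$ is $\frac14$-Lipschitz on $[-1,1]$. Moreover,
$$|g(\theta)+g(-\theta)-2g(0)|\ge\theta/30\qquad(0<\theta\le1/2).$$

Draw the signs independently with mean $\theta$, and put $G(\theta)=\mathbb E_\theta\,g(X)$. The standard deviation of $X$ is at most
$$v=\Big(\sum_sp_1(s)^2\Big)^{1/2}=e^{-nH_2(\eta)/2}.$$
Hence $|G-g|\le v/4$, and
$$|G(\theta)+G(-\theta)-2G(0)|\ge\theta/30-v.\tag{10}$$

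Suppose an exact sampler has cost at most $q$ on every instance. Then $G(\theta)$ is its probability of returning the designated text. Each pass reveals at most one sign, so for almost every choice of its randomness the sampler is a finite decision tree on the signs.

A leaf that has read the set $I$ of signs has probability $\Pi=\prod_{s\in I}(1+\theta\xi_s)/2$. With $e_s=\xi_s/(1+\theta\xi_s)$, its second derivative in $\theta$ is
$$\Pi''=\Pi\Big[\Big(\sum_{s\in I}e_s\Big)^2-\sum_{s\in I}e_s^2\Big].$$
The leaf probabilities sum to one, so the two terms in brackets have equal expectations. For $|\theta|\le1/2$ we have $e_s^2\le4$, so both expectations are at most $4q$. Summing over the leaves that return the designated text gives $|G''|\le4q$ on this interval.

Equation (10) now yields $\theta/30-v\le4q\theta^2$. If $60v\le1/2$, taking $\theta=60v$ gives $q\ge1/(14400\,v)$. Otherwise the claimed bound is a constant, and it holds because an exact sampler needs at least one pass. ∎
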